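\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\allowdisplaybreaks
\begin{document}

\title{Optimality Guarantees for the Superiorization of\\ Projected Scaled Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether superiorization of the Expectation-Maximization (EM) algorithm, and of projected Landweber-type methods, lowers the target function. With the customary gradient perturbations it can do the opposite: superiorized EM can converge to the maximum likelihood solution of \emph{largest} total variation. We prove that it succeeds when the perturbations are scaled by the scaling matrix of the method itself, and that for EM no other diagonal scaling is safe. With summable steps $\beta_0a^k$, the limit minimizes any convex target function over the solution set up to an error of order $\sqrt{1-a}$, apart from a logarithm, and this order is optimal. For piecewise linear targets the limit is exactly optimal once $a$ is close to one, assuming strict complementarity in the EM case. We also obtain a guarantee for individual iterates that does not depend on the conditioning of the problem.
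\end{abstract}

\section{Introduction}

This paper is concerned with two-level minimization problems
\begin{equation}\label{eq:problem}
\left\{\begin{array}{ll}
\text{minimize} & \phi(x)\\
\text{subject to} & x\in S:=\operatorname{argmin}\{J(u)\mid u\in\Omega\},
\end{array}\right.
\end{equation}
where $J$, $\phi$ and $\Omega\subseteq\mathbb{R}^n$ are convex. In image reconstruction, $J$ is a weighted Least-Squares (LS) or Kullback-Leibler (KL) distance to the data, and the target function $\phi$ is often the total variation (TV). We write $J^*$ for the minimum of $J$ over $\Omega$, and $\phi^*$ and $S^*$ for the optimal value and the solution set of (\ref{eq:problem}).

A point of $S$ is commonly computed by a projected scaled gradient (PSG) method,
\begin{equation}\label{eq:psg}
x^{k+1}=Tx^k,\qquad Tx:=P_\Omega\bigl(x-\tau D(x)\nabla J(x)\bigr),
\end{equation}
in which $D(x)$ is diagonal and $P_\Omega$ is the Euclidean projection. The EM algorithm \cite{SV} and the simultaneous algebraic reconstruction technique (SART) \cite{AK} have this form. The superiorization methodology (SM) \cite{BDHK,HGDC} brings in $\phi$ by replacing this Basic Algorithm with
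\begin{equation}\label{eq:sm}
x^{k+1}=T(x^k+\beta_kv^k),\qquad \sup_k\|v^k\|<\infty,\qquad \sum_{k}\beta_k<\infty .
\end{equation}
Customarily $v^k$ is a normalized negative gradient of $\phi$, and the steps are drawn from a geometric sequence whose ratio $a$, the \emph{kernel}, is slightly smaller than one.

Superiorized EM algorithms were proposed and tested in \cite{JCJ13,LZ,GH}. To justify them, Jin, Censor and Jiang \cite{JCJ} proved that (\ref{eq:sm}) converges when $J$ is strongly convex and the differences between scaled and unscaled gradients are summable. Under strong convexity $S$ is a single point, so that the perturbations cannot affect the limit. Luo and Zhou \cite{LZ} proved convergence of perturbed EM without uniqueness, under a condition that involves the unknown limit. Neither result bounds the value of $\phi$ that is attained.

Whether (\ref{eq:sm}) attains a lower value of $\phi$ than (\ref{eq:psg}) is known as the guarantee problem of the SM \cite{CL}. The answers known to us concern feasibility-seeking projection methods. They include strict Fej\'er monotonicity \cite{CZ}, a probabilistic analysis \cite{CL}, a condition for failure \cite{BCMWW}, and sufficient conditions that are not always computable in advance \cite{BC}. We know of no guarantee for the EM algorithm.

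Our starting point is the observation in \cite{JCJ} that EM and SART are \emph{scaled} methods. They return a perturbed point to $S$ obliquely, and this can turn a descent direction of $\phi$ into an ascent direction. We therefore replace $-\nabla\phi(x^k)$ by $-D(x^k)g^k$, where $g^k$ is a subgradient of $\phi$. For EM we also add a term of second order in $\beta_k$ to every pixel. Our results are as follows, in the normalization of Section \ref{sec:psg}.

\begin{enumerate}
\item With the customary direction, TV-superiorized EM and SART can converge to the solution of maximal TV, for every kernel close to one. Its TV can exceed that of the unperturbed limit by any prescribed factor (Theorem \ref{thm:fail}). For EM, every diagonal scaling that is not proportional to $D(x)$ is harmful on some problem (Theorem \ref{thm:unique}).
\item With the scaled direction and $\beta_k=\beta_0a^k$, the iterates converge to a point $x^\infty\in S$ with
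\[
\phi(x^\infty)-\phi^*\le 300\,H\sqrt{1-a}\,\log\frac{n}{1-a},
\]
where $H$ is an error bound constant of $J$ (Theorem \ref{thm:limit}). We assume neither consistency, uniqueness, positivity of solutions nor smoothness of $\phi$. The exponent $1/2$ cannot be improved (Proposition \ref{prop:lower}).
\item If $\phi$ is piecewise linear, as anisotropic TV is, then for all kernels close to one the iterates converge linearly to an \emph{exact} solution of (\ref{eq:problem}). For EM this needs strict complementarity (Theorem \ref{thm:exact}).
\item The iterates nearly minimize $J+\beta_k\phi$ (Theorem \ref{thm:path}). Hence the method can be stopped at an image with $J\le J^*+\varepsilon$ whose target value is within $O(\sqrt\varepsilon\log(n/\varepsilon))$ of the least possible for that fit. The constant here is absolute (Corollary \ref{cor:output}).
\end{enumerate}

Several ingredients come from earlier work. Regularization steps in the EM metric appear in Green's one-step-late algorithm \cite{Green} and in EM-TV \cite{EMTV}, where the penalty weight is fixed; see also \cite{CMPS} for constrained EM viewed as mirror descent. Algorithms for (\ref{eq:problem}) by iterative regularization, such as \cite{Solodov,HS,AY}, use nonsummable weights, which (\ref{eq:sm}) excludes. Our proofs use an inequality of Csisz\'ar and Tusn\'ady \cite{CT}, the mirror descent estimate \cite{NY}, the uniform mixing of Herbster and Warmuth \cite{HW}, the last-iterate argument of Shamir and Zhang \cite{SZ}, and Goffin's induction for geometric steps \cite{Goffin}. They can be combined for EM because the iteration satisfies a mirror descent inequality for the function $z\mapsto J(z)+\beta\phi(Tz)$, with an arbitrary comparison point $z$.

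Section \ref{sec:psg} describes the two Basic Algorithms and their superiorized version. Section \ref{sec:main} proves the guarantees. Section \ref{sec:unscaled} shows that the scaling of the perturbations is necessary.

\section{Projected Scaled Gradient Methods and Their Superiorization}\label{sec:psg}

The data are a matrix $A=(A_{ij})\in\mathbb{R}^{m\times n}$ and a vector $b\in\mathbb{R}^m$. To each method we attach a polytope $\Theta\supseteq S$, a norm $\|\cdot\|$, a distance $B$ and an auxiliary function $\hat J$. They satisfy
\begin{equation}\label{eq:pinsker}
\|u-x\|\le2\quad\text{and}\quad B(u,x)\ge\tfrac12\|u-x\|^2\qquad\text{for all }u,x\in\Theta .
\end{equation}
Distances $d(x,\cdot)$ to sets are taken in this norm, and $\|\cdot\|_*$ is its dual.

\subsection{Projected Landweber-type Methods}

Here $\Theta=\Omega$ is a bounded box and $J(x)=\frac12\langle W(b-Ax),b-Ax\rangle$, with $W$ symmetric positive definite. The matrix $D$ is constant, diagonal and positive definite, and $\tau>0$ satisfies $\tau\|W^{1/2}AD^{1/2}\|_2^2\le1$. SART is the case in which $A\ge0$, $\tau=1$, and the diagonal matrices $D$ and $W$ hold the reciprocal column sums and row sums of $A$. We set
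\[
\|x\|:=\|D^{-1/2}x\|_2,\qquad B(u,x):=\tfrac12\|u-x\|^2,\qquad \hat J(x):=J(Tx).
\]
By multiplying $D$ and $W$ by positive constants we may assume, without changing $T$, that $\tau=1$ and that (\ref{eq:pinsker}) holds. Since $\Theta$ is a box, $P_\Theta$ is also the projection in the norm $\|\cdot\|$.

\subsection{The EM Algorithm}

Here $\Omega=\mathbb{R}^n_+$ and $J(x)=\mathrm{KL}(b,Ax)$. We assume that $A\ge0$ has no zero row, that its column sums $s_j$ are positive, and that $b\ge0$, $b\ne0$. The choice $\tau=1$, $D(x)=\operatorname{diag}\{x_j/s_j\}$ in (\ref{eq:psg}) gives the EM operator, defined wherever $J$ is finite:
\begin{equation}\label{eq:em}
(Tx)_j=\frac{x_j}{s_j}\,q_j(x),\qquad q_j(x):=\sum_{i:\,b_i>0}\frac{A_{ij}b_i}{(Ax)_i}.
\end{equation}

Outside Section \ref{sec:unscaled} we use the variables $s_jx_j/\sum_ib_i$, so that $s_j=1$ and $\sum_ib_i=1$. Then $S$ and the range of $T$ lie in the simplex $\Theta:=\{x\ge0\mid\sum_jx_j=1\}$ of images that reproduce the total count. On $\Theta$ we have $J(x)=\sum_ib_i\log(b_i/(Ax)_i)$. We set
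\[
\|x\|:=\|x\|_1,\qquad B(u,x):=\sum_ju_j\log\frac{u_j}{x_j},\qquad \hat J(x):=J(x).
\]
In these sums, terms with a zero first factor are omitted. Pinsker's inequality gives (\ref{eq:pinsker}).

Relaxed EM, with $0<\tau<1$, needs no separate treatment. On $\Theta$ it is the EM algorithm for the matrix $\tau A$ augmented by the row $(1-\tau)\mathbf 1^T$, with data $(\tau b,1-\tau)$. Here $\mathbf 1$ is the vector of ones.

\subsection{The Superiorized Version}

Let $\phi:\mathbb{R}^n\to\mathbb{R}$ be convex. We divide $\phi$ by a constant so that $\|g\|_*\le1$ for all its subgradients $g$ at points of $\Theta$. Then
\[
|\phi(u)-\phi(x)|\le\|u-x\|\le2\qquad\text{for all }u,x\in\Theta .
\]

\begin{algorithm}\label{alg}
\textbf{Superiorization with scaled perturbations}

\textbf{Initialization}: Take $x^0\in\Theta$ and a nonincreasing sequence $\beta_k\in(0,\frac12]$.

\textbf{Iterative Step}: Choose $g^k\in\partial\phi(x^k)$ and compute $x^{k+1}=Ty^k$, where
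\begin{align*}
y^k&=P_\Theta\bigl(x^k-\beta_kDg^k\bigr)&&\text{in the LS case,}\\
y^k&=\frac1{Z_k}\Bigl(x^k-\beta_kD(x^k)g^k+\frac{\beta_k^2}{n}\mathbf 1\Bigr)&&\text{in the EM case,}
\end{align*}
and $Z_k=1-\beta_k\langle g^k,x^k\rangle+\beta_k^2$.
\end{algorithm}

In the EM case $y^k$ is a positive vector in $\Theta$. The factor $Z_k$ serves only the analysis, because (\ref{eq:em}) is homogeneous of degree zero. We shall see that $\|y^k-x^k\|\le2\beta_k$. For summable steps Algorithm \ref{alg} therefore has the form (\ref{eq:sm}), with perturbations that are bounded in the sense of \cite{JCJ}. An iteration costs one application of $T$, one subgradient and $O(n)$ further operations. As with any subgradient step, a single perturbation need not decrease $\phi$.

\section{Convergence and Optimality with Scaled Perturbations}\label{sec:main}

Throughout this section, $\{x^k\}$ and $\{y^k\}$ are generated by Algorithm \ref{alg} in either case, and $\Delta_k:=J(x^k)-J^*$.

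\subsection{Preliminary Results}

The first lemma compares the action of $T$ at two points. For EM it is a form of the inequalities of \cite{CT}. It is usually applied with $z\in S$, but we need it for every $z$.

\begin{lemma}\label{lem:T}
Let $y,z\in\Theta$ with $J(z)<\infty$, and let $y>0$ in the EM case. Then
\begin{gather}
\tfrac12\|Tz-z\|^2\le J(z)-J(Tz),\label{eq:descent}\\
B(Tz,Ty)\le B(Tz,y)+\hat J(z)-\hat J(y).\label{eq:compare}
\end{gather}
In particular, $J(Tz)\le\hat J(z)\le J(z)$, and $Tu=u$ for $u\in S$.
\end{lemma}

\begin{proof}
In the LS case, $Ty$ minimizes $Q(u):=J(y)+\langle\nabla J(y),u-y\rangle+B(u,y)$ over $\Theta$. The function $Q$ is $1$-strongly convex, and $J(u)\le Q(u)\le J(u)+B(u,y)$. Hence
\[
J(Ty)+B(u,Ty)\le J(u)+B(u,y)\qquad\text{for all }u\in\Theta .
\]
The choice $u=y=z$ gives (\ref{eq:descent}), and $u=Tz$ gives (\ref{eq:compare}).

In the EM case put $\pi_{ij}:=b_iA_{ij}z_j/(Az)_i$ for $b_i>0$. These numbers form a probability distribution with marginals $b$ and $Tz$. Sums over $(i,j)$ below run over its support, on which $q_j(y)$ and $q_j(z)$ are positive. By Jensen's inequality,
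\[
J(z)-J(Tz)=\sum_{i:\,b_i>0}b_i\log\sum_j\frac{\pi_{ij}}{b_i}q_j(z)\ge\sum_{i,j}\pi_{ij}\log q_j(z)=B(Tz,z),
\]
which implies (\ref{eq:descent}). Next, $B(Tz,y)-B(Tz,Ty)=\sum_{i,j}\pi_{ij}\log q_j(y)$. Another application of Jensen's inequality yields
\begin{align*}
J(y)-J(z)-\sum_{i,j}\pi_{ij}\log q_j(y)
&=\sum_{i,j}\pi_{ij}\log\frac{(Az)_i}{(Ay)_i\,q_j(y)}\\
&\le\log\sum_{i,j}\frac{z_j}{q_j(y)}\frac{A_{ij}b_i}{(Ay)_i}\le\log\sum_jz_j=0,
\end{align*}
and this is (\ref{eq:compare}).
\end{proof}

The second lemma measures the perturbation in the same distance $B$. This is where the scaling of the subgradient is used.

\begin{lemma}\label{lem:pert}
Let $\Lambda_k:=\log(3n/\beta_k)$. For all $u\in\Theta$ and $k\ge0$,
\begin{gather}
B(u,y^k)\le B(u,x^k)+\beta_k\bigl(\phi(u)-\phi(x^k)\bigr)+2\beta_k^2,\label{eq:pert}\\
B(u,y^k)\le\Lambda_k\|u-y^k\|.\label{eq:floor}
\end{gather}
In particular, $B(x^k,y^k)\le2\beta_k^2$ and $\|y^k-x^k\|\le2\beta_k$.
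\end{lemma}

\begin{proof}
We drop the index $k$, and recall that $\langle g,u-x\rangle\le\phi(u)-\phi(x)$. In the LS case, nonexpansiveness of $P_\Theta$ gives $B(u,y)\le B(u,x)+\beta\langle g,u-x\rangle+\beta^2/2$. Moreover, $B(u,y)\le\|u-y\|$ and $\Lambda_k>1$.

In the EM case $y_j\ge x_j(1-\beta g_j)/Z$. Since $\log Z\le Z-1$, and $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$, we get
\[
B(u,y)\le B(u,x)+\bigl(\beta\langle g,u\rangle+\beta^2\bigr)+\bigl(\beta^2-\beta\langle g,x\rangle\bigr).
\]
This proves (\ref{eq:pert}). We also have $y_j\ge\beta^2/(2n)$. Thus, if $u_j>y_j$, then
\[
u_j\log\frac{u_j}{y_j}=(u_j-y_j)\log\frac{u_j}{y_j}+y_j\log\frac{u_j}{y_j}\le(u_j-y_j)\Bigl(\log\frac{2n}{\beta^2}+1\Bigr).
\]
The other terms of $B(u,y)$ are nonpositive, and the positive differences $u_j-y_j$ sum to $\frac12\|u-y\|$. Since $\sqrt{2en}\le3n$, (\ref{eq:floor}) follows.
\end{proof}

The third lemma is a standard error bound. We use Hoffman's theorem \cite{Hoffman}, which says that the distance to the solution set of a solvable finite system of linear inequalities is at most a constant times the largest violation.

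\begin{lemma}\label{lem:eb}
The set $S$ is a polytope, and there is an $H\ge1$ such that
\begin{equation}\label{eq:eb}
d(x,S)\le H\sqrt{J(x)-J^*}\qquad\text{for all }x\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_+=A$ in the LS case. In the EM case let $A_+$ consist of the rows with $b_i>0$, and note that $(Ax)_i\le1$ on $\Theta$. In both cases $J$ is a strongly convex function of $A_+x$ on $\Theta$. For $x^*\in S$ and some $c>0$ we therefore have $J(x)-J^*\ge c\|A_+(x-x^*)\|_2^2$, and $S=\{x\in\Theta\mid A_+x=A_+x^*\}$. Hoffman's theorem gives (\ref{eq:eb}).
\end{proof}

We now introduce the function
\[
\Psi_\beta(z):=\hat J(z)+\beta\phi(Tz).
\]
It need not be convex, but the iteration satisfies a mirror descent inequality for it.

\begin{proposition}\label{prop:key}
For all $k\ge1$ and all $z\in\Theta$ with $J(z)<\infty$,
\begin{equation}\label{eq:key}
B(Tz,y^k)\le B(Tz,y^{k-1})+\Psi_{\beta_k}(z)-\Psi_{\beta_k}(y^{k-1})+2\beta_k^2 .
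\end{equation}
For all $k\ge1$ and $u\in S$,
\begin{gather}
B(u,y^k)\le B(u,y^{k-1})-\Delta_k+\beta_k\bigl(\phi(u)-\phi(x^k)\bigr)+2\beta_k^2,\label{eq:keyS}\\
\sqrt{2B(u,y^k)}-2\beta_k\le\sqrt{2B(u,x^k)}\le\sqrt{2B(u,y^{k-1})}.\label{eq:fejer}
\end{gather}
\end{proposition}

\begin{proof}
Add (\ref{eq:compare}) with $y=y^{k-1}$ to (\ref{eq:pert}) with $u=Tz$. Since $x^k=Ty^{k-1}$, this gives (\ref{eq:key}). For $z=u\in S$ we have $Tu=u$ and $\hat J(y^{k-1})-\hat J(u)\ge\Delta_k\ge0$. This proves (\ref{eq:keyS}) and, by (\ref{eq:compare}), the second inequality of (\ref{eq:fejer}). Finally, let $r=\sqrt{2B(u,x^k)}$. Then $\phi(u)-\phi(x^k)\le r$, so (\ref{eq:pert}) gives $2B(u,y^k)\le r^2+2\beta_kr+4\beta_k^2\le(r+2\beta_k)^2$.
\end{proof}

Convergence for summable steps follows quickly.

\begin{proposition}\label{prop:conv}
If $\sum_k\beta_k<\infty$, then $\{x^k\}$ converges to a point $x^\infty\in S$. For all $u\in S$ and $l\ge0$,
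\begin{equation}\label{eq:tail}
\|x^\infty-u\|\le\sqrt{2B(u,y^l)}+2\sum_{k>l}\beta_k .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:fejer}) and (\ref{eq:pinsker}), the right-hand side of (\ref{eq:tail}) bounds $\|y^k-u\|$ for every $k\ge l$. Summing (\ref{eq:keyS}) shows that $\sum_{k\ge1}\Delta_k<\infty$. By (\ref{eq:eb}), some subsequence of $\{y^l\}$ converges to a point $u\in S$. Along it $B(u,y^l)\to0$. Hence $y^k\to u$ and $x^k\to u$, and (\ref{eq:tail}) follows in the limit.
\end{proof}

\subsection{Near-Optimality of the Iterates}

With noisy data the iteration is stopped early, so we first estimate a single iterate. The constant $H$ plays no role here. For $k\ge1$ define
\[
E_k:=\frac{2}{\beta_k}\min_{w\in\{1,\dots,k\}}\Bigl[\frac{\Lambda_k}{w}+(3+\log w)\bigl(\beta_{k-w}-\beta_k+\beta_{k-w}^2\bigr)\Bigr].
\]

\begin{theorem}\label{thm:path}
For every $k\ge1$,
\begin{equation}\label{eq:path}
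J(x^k)+\beta_k\phi(x^k)\le\Psi_{\beta_k}(y^{k-1})\le\min_{\Theta}\,(J+\beta_k\phi)+\beta_kE_k .
\end{equation}
Consequently $\Delta_k\le\beta_k(2+E_k)$, and
\begin{equation}\label{eq:pareto}
\phi(x^k)\le\phi(z)+E_k\qquad\text{for every }z\in\Theta\text{ with }J(z)\le J(x^k).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality of (\ref{eq:path}) follows from Lemma \ref{lem:T}. Fix $w$, and write
\[
\beta:=\beta_k,\qquad\psi_i:=\Psi_\beta(y^{i-1}),\qquad\delta:=2\bigl(\beta_{k-w}-\beta+\beta_{k-w}^2\bigr).
\]
The values of $\phi$ on $\Theta$ differ by at most $2$. Thus (\ref{eq:key}) gives
\begin{equation}\label{eq:window}
\psi_i-\Psi_\beta(z)\le B(Tz,y^{i-1})-B(Tz,y^i)+\delta\qquad\text{for }k-w<i\le k .
\end{equation}
Let $\bar\psi_j$ be the mean of $\psi_{k-j+1},\dots,\psi_k$.

First let $z$ minimize $J+\beta\phi$ over $\Theta$. By (\ref{eq:descent}) and minimality,
\[
\tfrac12\|Tz-z\|^2\le J(z)-J(Tz)\le\beta\bigl(\phi(Tz)-\phi(z)\bigr)\le\beta\|Tz-z\|.
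\]
Hence $\|Tz-z\|\le2\beta$ and $\Psi_\beta(z)\le\min_\Theta(J+\beta\phi)+2\beta^2$. Summing (\ref{eq:window}), and using (\ref{eq:floor}) and $2\beta^2\le\delta$, we obtain
\[
\bar\psi_w\le\min_\Theta\,(J+\beta\phi)+\frac{2\Lambda_k}{w}+2\delta .
\]

Next let $1\le j<w$ and $l=k-j$, and take $z=y^{l-1}$. Then $Tz=x^l$ and $\Psi_\beta(z)=\psi_l$. Summing (\ref{eq:window}) over $l<i\le k$ gives
\[
j(\bar\psi_j-\psi_l)\le B(x^l,y^l)+j\delta\le(j+1)\delta .
\]
Therefore $\bar\psi_j-\bar\psi_{j+1}=(\bar\psi_j-\psi_l)/(j+1)\le\delta/j$. Adding these inequalities yields $\psi_k=\bar\psi_1\le\bar\psi_w+\delta(1+\log w)$, which proves (\ref{eq:path}). The two consequences follow by evaluating $J+\beta_k\phi$ at a point of $S$ and at the point $z$ of (\ref{eq:pareto}).
\end{proof}

In the rest of this section the steps are geometric:
\begin{equation}\label{eq:geo}
\beta_k=\beta_0a^k,\qquad N:=\frac1{1-a},\qquad N^{-1/2}\le\beta_0\le\tfrac12 .
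\end{equation}
Then $N\ge4$ and $a\ge\frac34$. For $0\le w\le N$ we have $a^{-w}\le e^{4w/(3N)}\le1+3w/N\le4$. If $N\beta_k\ge1$, the choice $w=\min\{k,\lfloor\sqrt{N/\beta_k}\rfloor\}\le N$ therefore gives
\begin{equation}\label{eq:Ek}
E_k\le C_0\log(nN)\Bigl(\frac1{k\beta_k}+\frac1{\sqrt{N\beta_k}}+\beta_k\Bigr),
\end{equation}
with an absolute constant $C_0$. So $E_k$ is small after an initial phase, as long as $\beta_k$ is well below $1$ and well above $1/N$. In that range no image in $\Theta$ that fits the data as well as $x^k$ has an appreciably smaller target value.

The SM is usually stopped at a prescribed level of fit \cite{HGDC}. The next corollary compares such an output with all images in $\Theta$ that meet this level.

\begin{corollary}\label{cor:output}
There is an absolute constant $C\ge1$ with the following property. Let $0<\varepsilon\le\frac14$ satisfy $E:=C\sqrt\varepsilon\log(n/\varepsilon)\le1$. Take $\beta_0=\sqrt\varepsilon$ and $a=1-\varepsilon^2$, and stop at the first $k\ge1/\varepsilon$ with $J(x^k)\le J^*+\varepsilon$. Then $k=O(\varepsilon^{-2}\log(1/\varepsilon))$, and
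\[
\phi(x^k)\le\min\{\phi(z)\mid z\in\Theta,\ J(z)\le J^*+\varepsilon\}+5E .
\]
\end{corollary}

\begin{proof}
Here $N=\varepsilon^{-2}$, and $\beta_i\ge\sqrt\varepsilon/4$ for $i\le N$. Let $k_0=\lceil1/\varepsilon\rceil\le N$. If $i\ge k_0$ and $\beta_i\ge\varepsilon/4$, then $i\beta_i\ge1/(4\sqrt\varepsilon)$ and $N\beta_i\ge1/(4\varepsilon)$. By (\ref{eq:Ek}), $E_i\le E$ for these $i$ if $C$ is large enough. Some $i>N$ has $\varepsilon/4\le\beta_i<\varepsilon/3$, and for it $\Delta_i\le3\beta_i<\varepsilon$. This proves the bound on $k$, and shows that $E_i\le E$ for $k_0\le i\le k$.

Let $z\in\Theta$ with $J(z)\le J^*+\varepsilon$. If $k=k_0$, then (\ref{eq:path}) gives $\phi(x^k)\le\phi(z)+\varepsilon/\beta_k+E\le\phi(z)+5E$.

If $k>k_0$, then $J(z)<J(x^{k-1})$, so $\phi(x^{k-1})\le\phi(z)+E$ by (\ref{eq:pareto}). Put $t=\|x^k-x^{k-1}\|$ and $\beta=\beta_{k-1}\le E$. Apply (\ref{eq:compare}) to $y^{k-2}$ and $y^{k-1}$, and then (\ref{eq:path}) at the index $k-1$, comparing with the point $x^k$. This gives
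\[
\tfrac12t^2\le2\beta^2+\hat J(y^{k-2})-J(x^k)\le2\beta^2+\beta t+\beta E\le3E^2+Et .
\]
Hence $t\le4E$, and again $\phi(x^k)\le\phi(z)+5E$.
\end{proof}

\subsection{Near-Optimality of the Limit}

Estimate (\ref{eq:Ek}) gives no information once the remaining sum of the steps, $N\beta_k$, has fallen to order one. Perturbations of that total size could still move the iterate far along $S$, so a further argument is needed to reach the limit.

For $k\ge1$ let $p^k$ be a point of $S$ nearest to $x^k$, and define
\[
d_k:=\|x^k-p^k\|,\qquad \mu_k:=\phi(p^k)-\phi^*+\frac{d_k^2}{2H^2\beta_k}.
\]
We have $\Delta_k\ge d_k^2/H^2$, $\phi(x^k)\ge\phi(p^k)-d_k$ and $\beta_kd_k\le d_k^2/(2H^2)+H^2\beta_k^2/2$. Thus (\ref{eq:keyS}) implies, for $u\in S$,
\begin{equation}\label{eq:merit}
\beta_k\bigl(\mu_k-\phi(u)+\phi^*\bigr)\le B(u,y^{k-1})-B(u,y^k)+3H^2\beta_k^2 .
\end{equation}
For geometric steps, $\sum_{k=i}^{j-1}\beta_k=N(\beta_i-\beta_j)$. Since $a\ge\frac34$, it follows that
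\begin{equation}\label{eq:sums}
\sum_{k\ge l}\beta_k=N\beta_l,\qquad\sum_{k:\ t/4\le\beta_k<t}\beta_k\ge\frac{Nt}{2}\quad\text{for }0<t\le\beta_0 .
\end{equation}
We use the abbreviations
\[
\Lambda:=2\log(nN),\qquad\eta:=\frac{H\Lambda}{\sqrt N},\qquad\underline\beta:=\frac\eta N,\qquad\overline\beta:=\frac1{H\sqrt N}\le\beta_0 .
\]
If $\eta\le\frac13$, then $N\ge9$ and $\overline\beta/\underline\beta=\Lambda/\eta^2\ge9$. Since $\underline\beta\ge N^{-3/2}$, we then also have $\Lambda_k\le\Lambda$ whenever $\beta_k\ge\underline\beta$.

The next proposition shows that $\mu_k$ becomes small again at every scale of the steps down to $\underline\beta$.

\begin{proposition}\label{prop:scales}
Assume (\ref{eq:geo}) and $\eta\le\frac13$. For every $t\in[\underline\beta,\overline\beta/4]$ there is an $l\ge1$ with $t\le\beta_l<8t$ and $\mu_l\le120\eta$.
\end{proposition}

\begin{proof}
The set $I:=\{k\mid t\le\beta_k<\overline\beta\}$ is an interval of positive integers. On $I$ the thresholds
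\[
\theta_k:=40\eta\Bigl(2-\frac{\beta_k}{\overline\beta}+\frac{\underline\beta}{\beta_k}\Bigr)
\]
increase and lie between $40\eta$ and $120\eta$.

Take $u\in S^*$, and sum (\ref{eq:merit}) over the indices with $\overline\beta/4\le\beta_k<\overline\beta$. By (\ref{eq:floor}) and (\ref{eq:sums}), one of them satisfies
\[
\mu_k\le\frac{4\Lambda}{N\overline\beta}+3H^2\overline\beta\le7\eta\le\theta_k .
\]
Hence there is a last index $l\in I$ with $\mu_l\le\theta_l$. It remains to show that $\beta_l<8t$.

Suppose that $\beta_l\ge8t$, and take $u=p^l$. For $k\in I$ with $k>l$, the choice of $l$ gives
\[
\mu_k-\phi(u)+\phi^*=\mu_k-\mu_l+\frac{d_l^2}{2H^2\beta_l}\ge\theta_k-\theta_l+\frac{d_l^2}{2H^2\beta_l}\ge0 .
\]
The indices with $\beta_l/8\le\beta_k<\beta_l/2$ are among these $k$. Their steps sum to at least $N\beta_l/4$. Since $\eta/\overline\beta\ge H^2$, they satisfy
\[
\theta_k-\theta_l\ge20\Bigl(H^2\beta_l+\frac{\eta^2}{N\beta_l}\Bigr).
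\]
By (\ref{eq:floor}), $B(p^l,y^l)\le\Lambda(d_l+2\beta_l)$. Summing (\ref{eq:merit}) over all $k\in I$ with $k>l$ therefore yields
\begin{equation}\label{eq:contra}
5\bigl(NH^2\beta_l^2+\eta^2\bigr)+\frac{Nd_l^2}{8H^2}\le\Lambda d_l+2\Lambda\beta_l+3NH^2\beta_l^2 .
\end{equation}
On the other hand, the arithmetic-geometric mean inequality gives
\[
\Lambda d_l\le\frac{Nd_l^2}{8H^2}+2\eta^2,\qquad2\Lambda\beta_l\le NH^2\beta_l^2+\eta^2 .
\]
These two bounds contradict (\ref{eq:contra}).
\end{proof}

We can now prove the guarantee for the limit.

\begin{theorem}\label{thm:limit}
Let the steps be given by (\ref{eq:geo}). For every $x^0\in\Theta$ and every choice of subgradients, Algorithm \ref{alg} converges to a point $x^\infty\in S$, and
\begin{equation}\label{eq:limit}
\phi(x^\infty)-\phi^*\le\frac{300\,H\log(nN)}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
Convergence holds by Proposition \ref{prop:conv}. The right-hand side of (\ref{eq:limit}) is $150\eta$ and the left-hand side is at most $2$, so we may assume that $\eta\le\frac13$. Proposition \ref{prop:scales} with $t=\underline\beta$ gives an index $l$ with
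\[
\beta_l<\frac{8\eta}N,\qquad\phi(p^l)-\phi^*\le120\eta,\qquad d_l^2\le2H^2\beta_l\mu_l\le\frac{1920H^2\eta^2}{N}.
\]
Hence $B(p^l,y^l)\le\Lambda d_l+2\Lambda\beta_l\le44\eta^2+8\eta^2$. By (\ref{eq:tail}),
\[
\|x^\infty-p^l\|\le\sqrt{104}\,\eta+16\eta\le27\eta .
\]
Thus $\phi(x^\infty)-\phi^*\le147\eta$.
\end{proof}

This answers the guarantee problem for Algorithm \ref{alg}. Either the limit $\bar x$ of the Basic Algorithm already solves (\ref{eq:problem}), or the superiorized limit is strictly better for every kernel at which the right-hand side of (\ref{eq:limit}) is below $\phi(\bar x)-\phi^*$. We have not tried to optimize the numerical constant or the dependence on $H$.

The power of $N$ is optimal, as the resisting oracle technique of \cite{NY} shows.

\begin{proposition}\label{prop:lower}
Assume (\ref{eq:geo}). Consider any deterministic rule that chooses $y^k\in\Theta$ with $\|y^k-x^k\|\le2\beta_k$, knowing of $\phi$ only its value and one subgradient at each of $x^0,\dots,x^k$. There are an EM problem with $H=1$ and $n<8N\log N$, a normalized convex $\phi$, and a choice of subgradients, such that the limit of $x^{k+1}=Ty^k$ satisfies
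\[
\phi(x^\infty)-\phi^*\ge\frac1{2\sqrt{N\log N}}-\frac4{3N}.
\]
\end{proposition}

\begin{proof}
Let $K$ be the power of two in $[2N\log N,4N\log N)$. Take $n=2K$, $A=\mathbf 1^T$ and $b=1$. Then $S=\Theta$, and $T$ is the identity on $\Theta$. Let $U$ be a Hadamard matrix of order $K$, and let $h_1,\dots,h_K$ be the rows of $(U,-U)$.

At step $k=0,\dots,K-1$, choose a previously unused row that maximizes $|\langle h_i,x^k\rangle|$. Call it $f_k$, after changing its sign if necessary so that $\langle f_k,x^k\rangle\ge0$. Report the value and a subgradient at $x^k$ of $\phi_k:=\max_{l\le k}\langle f_l,\cdot\rangle$. The function $\phi:=\phi_{K-1}$ majorizes $\phi_k$ and agrees with it at $x^k$. All the reports are therefore valid for $\phi$, and $\phi(x^{K-1})\ge0$.

For any sign vector $\sigma$, the solution of $U\xi=K^{-1/2}\sigma$ has $\|\xi\|_1\le\sqrt K\|\xi\|_2=1$. Hence $\xi=x'-x''$ for some $(x',x'')\in\Theta$, and a suitable $\sigma$ shows that $\phi^*\le-K^{-1/2}$. Finally,
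\[
\|x^\infty-x^{K-1}\|\le2N\beta_{K-1}\le\tfrac43Ne^{-K/N}\le\frac4{3N}.\qedhere
\]
\end{proof}

\subsection{Exact Optimality for Piecewise Linear Target Functions}

We now let $\phi$ be the maximum of finitely many affine functions. Examples are anisotropic TV and the $\ell_1$ norm of wavelet coefficients. In the EM case we need the following condition.

\medskip\noindent\textbf{Condition 1} (strict complementarity). \emph{If $u\in S^*$ and $u_j=0$, then $q_j(u)<1$.}\medskip

It holds when the solutions of (\ref{eq:problem}) are positive. For consistent data it holds when each of their zero pixels lies on a ray with zero count.

\begin{lemma}\label{lem:local}
Let $R(x):=\min_{u\in S^*}\sqrt{2B(u,x)}$, and assume Condition 1 in the EM case. There are $\gamma\ge1$ and $r_0>0$ such that
\[
R(x)\le\gamma\Bigl(d(x,S^*)+\sqrt{J(x)-J^*}\Bigr)\qquad\text{for all }x\in\Theta\text{ with }d(x,S^*)\le r_0 .
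\]
\end{lemma}

\begin{proof}
In the LS case $R(x)=d(x,S^*)$. In the EM case the vector $q^*=q(u)$ is the same for all $u\in S$, by the proof of Lemma \ref{lem:eb}. The optimality conditions give $q_j^*\le1$, with equality when $u_j>0$. By Condition 1, all points of $S^*$ have the support $P:=\{j\mid q_j^*=1\}$. By compactness, their coordinates in $P$ are at least $2r_0$, for some $r_0>0$.

Let $u\in S^*$ be nearest to $x$, with $\|u-x\|\le r_0$. Using $\log t\le t-1$, we get
\[
B(u,x)=\sum_{j\in P}\Bigl(u_j\log\frac{u_j}{x_j}-u_j+x_j\Bigr)+\sum_{j\notin P}x_j\le\frac{\|u-x\|^2}{r_0}+\sum_{j\notin P}x_j .
\]
By convexity, $J(x)-J^*\ge\langle q^*,u-x\rangle=\sum_{j\notin P}(1-q_j^*)x_j$. This bounds the last sum by a constant times $J(x)-J^*$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\phi$ be piecewise linear, and assume Condition 1 in the EM case. There is an $N_0$ such that, for all steps (\ref{eq:geo}) with $N\ge N_0$ and all $x^0\in\Theta$, the limit $x^\infty$ of Algorithm \ref{alg} solves (\ref{eq:problem}). Moreover, $\|x^k-x^\infty\|\le4N\beta_0a^k$ for all large $k$.
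\end{theorem}

\begin{proof}
We derive a local recursion for $\rho_k:=R(y^k)$, and then show that the iterates enter the region in which it applies.

\textbf{Step 1.} By Hoffman's theorem there is a $\sigma\in(0,1]$ such that $\phi(p)-\phi^*\ge\sigma d(p,S^*)$ for all $p\in S$. Applying this to $p^k$ and using (\ref{eq:eb}), we get
\[
\phi(x^k)-\phi^*\ge\sigma d(x^k,S^*)-2H\sqrt{\Delta_k}.
\]
Suppose that $\rho_{k-1}\le r_0$. By (\ref{eq:fejer}), $d(x^k,S^*)\le R(x^k)\le r_0$ and $\rho_k\le R(x^k)+2\beta_k$. With $c:=\sigma/\gamma\le1$, Lemma \ref{lem:local} then gives
\[
\phi(x^k)-\phi^*\ge c\rho_k-3H\sqrt{\Delta_k}-2\beta_k .
\]
Insert this into (\ref{eq:keyS}), with a point $u\in S^*$ that attains $R(y^{k-1})$. Since $3H\beta_k\sqrt{\Delta_k}-\Delta_k\le\frac94H^2\beta_k^2$, we obtain
\begin{equation}\label{eq:goffin}
\rho_k^2+2c\beta_k\rho_k\le\rho_{k-1}^2+14H^2\beta_k^2 .
\end{equation}
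Let $K:=cN/2$. Take $N$ so large that $a^{-2}\le1+3/N$ and $cK\ge28H^2$. If $\rho_{k-1}\le K\beta_{k-1}\le r_0$, then the right-hand side of (\ref{eq:goffin}) is at most
\[
\bigl(K^2+\tfrac32cK+14H^2\bigr)\beta_k^2\le(K^2+2cK)\beta_k^2 .
\]
Hence $\rho_k\le K\beta_k\le r_0$. Once this pair of inequalities holds, it holds at all later indices.

\textbf{Step 2.} As $N\to\infty$ we have $\eta\to0$ and $\Lambda\eta\to0$. For large $N$ the number $t=r_0/(8K)$ therefore lies in $[\underline\beta,\overline\beta/4]$. Proposition \ref{prop:scales} gives an $l$ with $r_0/8\le K\beta_l<r_0$ and $\mu_l\le120\eta$. Since $\beta_l=O(1/N)$,
\[
d(y^l,S^*)\le\frac{120\eta}{\sigma}+H\sqrt{240\eta\beta_l}+2\beta_l=O(\eta),
\]
uniformly in $x^0$, $\beta_0$ and the subgradients. By (\ref{eq:floor}), $\rho_l^2=O(\Lambda\eta)$. Thus $\rho_l\le r_0/8\le K\beta_l$ for large $N$.

By Step 1, $\rho_k\le K\beta_k$ for all $k\ge l$, and so $x^\infty\in S^*$. Applying (\ref{eq:tail}) at the index $k$, with a point $u$ that attains $R(y^k)$, gives
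\[
\|x^k-x^\infty\|\le(2+2K+2N)\beta_k\le4N\beta_k .\qedhere
\]
\end{proof}

Condition 1 cannot be omitted. For $A=(1,1)$, $b=1$ and $\phi(x)=x_1$, we have $x_1^1>0$ and $x_1^{k+1}\ge x_1^k(1-\beta_k)/(1+\beta_k^2)$. With summable steps, $\phi(x^\infty)$ therefore stays above $\phi^*=0$.

\section{Superiorization with Unscaled Perturbations}\label{sec:unscaled}

In this section we return to the original variables, with $\Omega=\mathbb{R}^n_+$ and arbitrary column sums $s_j$.

\subsection{The Customary Rule Can Maximize the Total Variation}

We consider the rule of \cite{HGDC,GH} with one perturbation per iteration. If $x^k$ minimizes $\phi$, it is not perturbed. Otherwise the direction in (\ref{eq:sm}) is
\begin{equation}\label{eq:custom}
v^k=-\nabla\phi(x^k)/\|\nabla\phi(x^k)\|_2 ;
\end{equation}
the gradient will exist at all such iterates below. The trial steps $\alpha,\alpha a,\alpha a^2,\dots$, with $0<\alpha\le1$, are tested in turn, and none is tested twice. A trial step is accepted if the perturbed point is positive and $\phi$ has not increased.

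Fix $\lambda>2$, and consider the four-pixel problem
\begin{equation}\label{eq:example}
A=\begin{pmatrix}1&0&\lambda&0\\0&1&0&0\\0&0&0&1\end{pmatrix},\qquad
b=\begin{pmatrix}1+\lambda\\0\\0\end{pmatrix},\qquad
\phi(x)=\sum_{j=1}^3|x_{j+1}-x_j| .
\end{equation}
The set $S$ consists of the nonnegative points $(\zeta,0,\xi,0)$ with $\zeta+\lambda\xi=1+\lambda$. On $S$,
\begin{equation}\label{eq:tv}
\phi=\zeta+2\xi=1+\lambda-(\lambda-2)\xi .
\end{equation}
Thus the TV of the solutions ranges from $2+2/\lambda$ to $1+\lambda$.

\begin{theorem}\label{thm:fail}
Let $T$ be the EM operator or the SART operator for (\ref{eq:example}), and start from the uniform image $x^0=\mathbf 1$. The Basic Algorithm converges to a solution with $\phi=3$. For the directions (\ref{eq:custom}) the following hold.
\begin{description}
\item[(i)] For all positive steps that keep the perturbed points positive, the superiorized iterates converge to a solution with $\phi>3$.
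\item[(ii)] For the above rule with $\alpha/(1-a)\ge4\lambda+5$, they converge to $(1+\lambda,0,0,0)$, the unique maximizer of $\phi$ over $S$.
\end{description}
\end{theorem}

\begin{proof}
The point $x^0$ is not perturbed, and both operators map it to $x^1=(1,0,1,0)\in S$. This is the limit of the Basic Algorithm.

Let $x^k=(\zeta,0,\xi,0)\in S$ with $0<\xi\le1$, so that $\zeta\ge1$. Then $\nabla\phi(x^k)=(1,-2,2,-1)$. With $t=\beta_k/\sqrt{10}$, the perturbed point is
\[
y=(\zeta-t,\ 2t,\ \xi-2t,\ t),\qquad Y:=(Ay)_1=1+\lambda-(1+2\lambda)t .
\]
Suppose that $y>0$. Both operators reset $y_2$ and $y_4$ to zero. EM multiplies $y_1$ and $y_3$ by $(1+\lambda)/Y$, whereas SART adds $(1+2\lambda)t/(1+\lambda)$ to both. In either case $x^{k+1}=(\zeta',0,\xi',0)\in S$ with $\xi'>0$. The decrease $\xi-\xi'$ equals
\[
\frac{t\,\bigl(2+2\lambda-(1+2\lambda)\xi\bigr)}{Y}\quad\text{for EM},\qquad\frac t{1+\lambda}\quad\text{for SART}.
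\]
In both cases, therefore,
\begin{equation}\label{eq:drift}
0<\xi'\le\xi-\frac t{1+\lambda}.
\end{equation}
By induction the third coordinate decreases strictly, and (\ref{eq:tv}) proves (i).

For (ii), let $N=1/(1-a)$ and $t_\ell=\alpha a^\ell/\sqrt{10}$. A trial with $t\le\xi/4$ is accepted, because then $y>0$ and $\phi(y)=\phi(x^k)-10t$. If no trial were rejected, (\ref{eq:drift}) would give $1\ge N\alpha/(\sqrt{10}(1+\lambda))>1$. If $t_\ell$ were the last rejected trial, made when the third coordinate is $\xi$, then
\[
\xi\ge\frac1{1+\lambda}\sum_{i>\ell}t_i=\frac{(N-1)t_\ell}{1+\lambda}\ge4t_\ell>\xi .
\]
Both are impossible, so infinitely many trials are rejected. At each rejection $\xi<4t_\ell$. Hence the third coordinate tends to zero.
\end{proof}

For instance, take $\alpha=1$, $a=0.995$ and $\lambda=48$. Then EM returns an image with TV equal to $3$, and its superiorized version returns one with TV equal to $49$. Part (i) allows arbitrary steps, so it also applies to other normalizations of the gradient, such as the one in \cite{LZ}.

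\subsection{Uniqueness of the Scaling}

The last theorem shows that the failure is not caused by zero data or by unequal column sums. Both factors of the EM scaling $D(x)=\operatorname{diag}\{x_j/s_j\}$ are needed.

\begin{theorem}\label{thm:unique}
Fix $s_1,\dots,s_n>0$. Let $M(x)$ be a positive definite diagonal matrix that depends continuously on $x>0$. Suppose that $M(\bar x)$ is not a multiple of $D(\bar x)$ at some $\bar x>0$. Then there are a matrix $A\ge0$ with column sums $s_j$, positive data $b=A\bar x$, a linear function $\phi$ and an $\varepsilon>0$ with the following property. Whenever $\beta_k\ge0$ and $0<\sum_k\beta_k\le\varepsilon$, the superiorized EM iteration
\[
x^0=\bar x,\qquad x^{k+1}=T\bigl(x^k-\beta_kM(x^k)\nabla\phi\bigr)
\]
converges to a solution with $\phi(x^\infty)>\phi(\bar x)$, whereas EM itself stays at $\bar x$.
\end{theorem}

\begin{proof}
Put $\nu_j(x)=M_{jj}(x)s_j/x_j$, and number the pixels so that $\nu_1(\bar x)<\nu_2(\bar x)$. Choose $\kappa>1$ such that $\kappa\nu_1<\nu_2$ on a compact neighborhood $V$ of $\bar x$ in the positive orthant. Let the first row of $A$ be $(s_1,s_2,0,\dots,0)$. For each $j\ge3$ add a row whose only nonzero entry is $s_j$, in column $j$. Let $\phi(x)=\kappa s_1x_1+s_2x_2$.

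At a solution $x^k\in V$, the perturbation multiplies $x_1$ by $1-\beta_k\kappa\nu_1(x^k)$ and $x_2$ by $1-\beta_k\nu_2(x^k)$. For small $\beta_k>0$ this strictly increases the ratio $x_1/x_2$. The EM step preserves this ratio, restores the value of $s_1x_1+s_2x_2$, and leaves the other coordinates fixed. Thus $x^{k+1}$ is a solution, and
\[
\phi(x^{k+1})-\phi(x^k)=(\kappa-1)s_1\bigl(x_1^{k+1}-x_1^k\bigr)>0 .
\]
Moreover, $\|x^{k+1}-x^k\|_2=O(\beta_k)$, uniformly on $V$. For small $\varepsilon$ the iterates therefore stay in $V$ and converge, and the assertion follows.
\end{proof}

\end{document}
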